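\documentclass[12pt]{article}
\usepackage{bm,amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{rem}{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\DeclareMathOperator{\df}{df}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{Var}
\DeclareMathOperator{\cov}{Cov}
\DeclareMathOperator{\diag}{Diag}
\DeclareMathOperator{\normal}{N}
\DeclareMathOperator{\inversegamma}{InverseGamma}
\def\T{{\mathrm{\scriptscriptstyle T}}}

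\begin{document}

\title{Dimension-free average decorrelation of the two-step Gibbs sampler for
self-decomposable shrinkage priors, arbitrary designs and typical data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-step Gibbs sampler of Rajaratnam, Sparks, Khare and Zhang applies to regression
priors that are scale mixtures of normals. Many such priors are not log-concave, and
with correlated covariates their posteriors can have many modes. We show that the
sampler nevertheless decorrelates in a number of iterations that does not depend on the
design. Assume that the local variances are independent draws from a fixed
self-decomposable distribution that satisfies a mild regularity condition. This covers
the horseshoe, Dirichlet--Laplace, normal-gamma, Student's~$t$, generalized double
Pareto and lasso priors, with fixed hyperparameters. Assume also that the response is
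drawn from the model and that the chain has a stationary or warm start. Then for every
$\epsilon>0$, a fixed number of iterations estimates the marginal posteriors of the
standardized coefficients $\beta_j/\sigma$ to within $\epsilon$ in bounded Lipschitz
distance, in expectation and on average over~$j$. The same number works for every sample
size, every number of covariates and every design matrix. If the prior has finite
variance and $\sigma$ is known, the stationary autocorrelation of the vector of fitted
values also tends to zero uniformly over all designs. The proof combines a conservation
law for degrees of freedom with a monotonicity property of self-decomposable priors. It
uses compactness and gives no explicit rate.
\end{abstract}

\section{Introduction}

Continuous shrinkage priors are a standard way to quantify uncertainty in a regression
with many covariates. Most of them are scale mixtures of normals, so their posteriors
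can be explored by Gibbs sampling. \citet{rajaratnam2015} proposed a two-step sampler
for this whole class, in which the coefficients and the residual variance form one block
and the local variances form the other. In their experiments the chain stayed efficient
as the number of covariates~$p$ grew relative to the sample size~$n$. Their theory
concerns the Bayesian lasso, and their bound on its convergence rate tends to one
exponentially fast in the dimension. They left the other priors open, with the
expectation that each would need a separate analysis.

For the lasso, much more is now known. \citet{lee2024} proved a polynomial mixing time
for the two-step sampler, and \citet{cui2025} treated other log-concave likelihoods.
These results depend on log-concavity. The horseshoe, Dirichlet--Laplace and
Student's~$t$ priors lack this property, as does the normal-gamma prior with shape less
than one. Gibbs samplers for several such priors are geometrically ergodic
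\citep{pal2014,johndrow2020,biswas2022}, but these results give no control that is
uniform in the dimension.

Quantitative results for non-log-concave regression posteriors generally restrict the
design. Examples are the eigenvalue and isometry conditions of \citet{yang2016} and
\citet{kumar2025,kumar2026}, and the spectral condition of \citet{montanari2024}, which
holds for random designs with $n/p$ large. Dimension-free bounds are available when each
coordinate has a small effect on a convex energy \citep{wang2024}, and for hierarchical
models with randomly generated data \citep{ascolani2024}. There is good reason to expect
restrictions. Two collinear covariates can already make a shrinkage posterior bimodal.
Spike-and-slab posteriors have first-order phase transitions, with an apparently hard
phase, even for Gaussian designs and data drawn from the model \citep{barbier2019}.

In this paper we show that, for a natural averaged measure of efficiency, a condition on
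the prior removes the need for any condition on the design. The condition is that the
local variances be \emph{self-decomposable}, together with mild regularity. Suppose that
the response is drawn from the model and that the chain is stationary.
Theorem~\ref{thm:main} states that $N$ iterations estimate the marginal posteriors of
the $\beta_j/\sigma$ with expected average error at most $\epsilon$, where $N$ depends
only on $\epsilon$ and the prior. The sampler is unmodified and $\sigma^2$ is unknown.
Nothing is assumed about $n$, $p$, the signal-to-noise ratio or collinearity.
Theorem~\ref{thm:fitted} gives a corresponding result for the fitted values when the
prior has finite variance and $\sigma$ is known.

The reason for this behavior is a conservation law. The degrees of freedom of the $p$
coefficients and of the noise add up to $n-1$. If the chain had slow variables, the same
law would hold after conditioning on them. Under a self-decomposable prior, however,
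extra information about a coefficient that respects translations strictly increases its
degrees of freedom. Slow variables therefore carry no information about a typical
coefficient.

Several ingredients are classical. The notion of degrees of freedom comes from
\citet{stein1981} and \citet{efron2004}. The description of a two-block Gibbs sampler by
alternating projections and an intersection of $\sigma$-fields is developed by
\citet{berti2008} and \citet{diaconis2010}. Comparing two estimators through a shared
sum rule is in the spirit of the area theorem of coding theory \citep{measson2008}. One
step reveals a random coordinate to control posterior correlations, an idea found in
\citet{montanari2008}.

Our conclusions are weaker than mixing in total variation, so they do not subsume the
results cited above. They concern the length of a run after burn-in, and say nothing
about burn-in from an arbitrary point. They do not cover spike-and-slab or elastic net
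priors, or a general hyperprior on a global scale.

Section~\ref{sec:priors} describes the priors, and Section~\ref{sec:algorithm} expresses
the sampler in terms of projections. Section~\ref{sec:theory} states the theorems and
gives the main argument. The remaining proofs are in the Supplementary Material.

\section{Self-decomposable shrinkage for regression}\label{sec:priors}

Let $n\ge2$ and $p\ge1$, and let $\bm X$ be any $n\times p$ matrix with centered
columns. The model is
\begin{equation}\label{model}
\bm Y\mid\mu,\bm\beta,\sigma^2\sim\normal_n(\mu\bm1_n+\bm X\bm\beta,\sigma^2\bm I_n),
\qquad
\bm\beta\mid\sigma^2,\bm\tau\sim\normal_p(\bm0,\sigma^2\bm D_{\bm\tau}),
\end{equation}
where $\bm D_{\bm\tau}=\diag(\tau_1,\ldots,\tau_p)$ and $(\mu,\sigma^2)$ has the
improper prior $1/\sigma^2$. The $\tau_j$ are independent copies of a variable $\tau$
with a positive density $\pi$ on $(0,\infty)$. We assume the following throughout.
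\begin{itemize}
\item[(C1)] The law of $\tau$ is self-decomposable. That is, for every $t>0$ there is a
variable $\eta_t\ge0$, independent of $\tau$, such that $e^{2t}\tau$ has the law of
$\tau+\eta_t$.
\item[(C2)] $E(\log\tau)^2<\infty$. Moreover, if $\pi_s$ is the density of
$e^{2s}\tau$, then $(\pi_s/\pi-1)/s$ converges in $L^2(\pi)$ to some function $\psi$ as
$s\to0$.
\end{itemize}
Fixed global or coordinate-specific scales can be absorbed into the columns of $\bm X$.
Our results are therefore uniform over such scales, with each coefficient measured in
units of its own prior scale.

Below, the symbols $\Gamma_a$ and $\Gamma'_a$ denote independent gamma variables with
shape $a>0$.

\begin{lem}\label{lem:examples}
Conditions (C1) and (C2) hold if $\tau$ is a positive constant times a finite product of
independent variables $\Gamma_{a_i}^{q_i}$ with $|q_i|\ge1$.
\end{lem}

\begin{proof}
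Gamma densities are hyperbolically completely monotone. This class is closed under
independent products and under powers $q$ with $|q|\ge1$. Its members are generalized
gamma convolutions, and hence self-decomposable
\citep[Chapters~3 and~5]{bondesson1992}. This gives (C1). For a power of one gamma
variable, (C2) is a direct calculation. For a product, rescale one factor. Then
$\pi_s/\pi$ is the conditional expectation, given $\tau$, of the likelihood ratio of
that factor, so it too is differentiable in~$L^2$.
\end{proof}

\subsection{The Bayesian lasso and the normal-gamma prior}

Up to a constant, $\tau=\Gamma_1$ gives the Bayesian lasso \citep{park2008}, and
$\tau=\Gamma_a$ gives the normal-gamma prior \citep{griffin2010}. Every $a>0$ is
allowed, including the values $a\le1/2$ for which the density of a coefficient is
unbounded.

\subsection{Student's $t$ and generalized double Pareto priors}

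The choice $\tau=\Gamma_a^{-1}$ gives Student's $t$ prior with $2a$ degrees of freedom.
The choice $\tau=\Gamma'_1\Gamma_a^{-2}$ gives the generalized double Pareto prior
\citep{armagan2013}.

\subsection{Horseshoe and Dirichlet--Laplace priors}

The horseshoe \citep{carvalho2010} with a fixed global scale has
$\tau=\Gamma_{1/2}/\Gamma'_{1/2}$. In the Dirichlet--Laplace prior
\citep{bhattacharya2015}, the products of the Dirichlet weights with the global gamma
variable are independent gamma variables. Its local variances are therefore independent,
and $\tau$ is a multiple of $\Gamma'_1\Gamma_a^2$. Here, as in the other examples, the
shape $a$ is held fixed as $p$ varies.

\section{The two-step algorithm}\label{sec:algorithm}

Let $\tilde{\bm Y}$ be the centered response and let
$\bm A_{\bm\tau}=\bm X^\T\bm X+\bm D_{\bm\tau}^{-1}$. One iteration of the sampler of
\citet{rajaratnam2015} draws $\bm\tau$ from its conditional distribution given
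$(\bm\beta,\sigma^2)$, and then draws
\begin{equation}\label{sampler}
\begin{aligned}
\sigma^2\mid\bm\tau,\bm Y&\sim\inversegamma\bigl[(n-1)/2,\;
\tilde{\bm Y}^\T(\bm I_n-\bm X\bm A_{\bm\tau}^{-1}\bm X^\T)\tilde{\bm Y}/2\bigr],\\
\bm\beta\mid\sigma^2,\bm\tau,\bm Y&\sim
\normal_p\bigl(\bm A_{\bm\tau}^{-1}\bm X^\T\tilde{\bm Y},\;
\sigma^2\bm A_{\bm\tau}^{-1}\bigr).
\end{aligned}
\end{equation}
When $\sigma$ is known, its update is omitted.

We say that the response is \emph{drawn from the model} if $\bm\tau$, $\bm\beta$ and
$\bm Y$ are generated as in Section~\ref{sec:priors}, with arbitrary fixed values
$\mu_\star$ and $\sigma_\star>0$. We call the chain \emph{stationary} if its initial
state is a fresh draw from the posterior given $\bm Y$. Expectations in the theorems
are over both the response and the chain.

Put $m=n-1$, and let the columns of $\bm O$ be an orthonormal basis of $\bm1_n^\perp$.
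In the proofs we write $\bm X$ for $\bm O^\T\bm X$, which is an arbitrary $m\times p$
matrix with columns $\bm x_j$. Define a reference distribution $P$ by
\begin{equation}\label{reference}
\tau_j\overset{\mathrm{iid}}{\sim}\pi,\qquad
\bm\theta\mid\bm\tau\sim\normal_p(\bm0,\bm D_{\bm\tau}),\qquad
\bm y=\bm X\bm\theta+\bm\xi,\qquad
\bm\omega=\bm y/|\bm y|,
\end{equation}
where $\bm\xi\sim\normal_m(\bm0,\bm I_m)$ is independent of $(\bm\tau,\bm\theta)$. Let
$\nu$ be the density of $\theta_j$, let $\ell$ be the density of $\bm y$, and let
$\bm\Sigma_{\bm\tau}=\bm I_m+\bm X\bm D_{\bm\tau}\bm X^\T$.

\begin{lem}\label{lem:reference}
In the variables $\bm\theta=\bm\beta/\sigma$ and $\bm y=\bm O^\T\bm Y/\sigma$, the
posterior is $P(\cdot\mid\bm\omega)$. If the response is drawn from the model, then
$\bm\omega$ has the same law as under $P$. If $\sigma$ is known, both statements hold
with $\bm y$ in place of $\bm\omega$.
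\end{lem}

\begin{proof}
Let $r=|\bm y|$. After $\mu$ is integrated out, the likelihood is proportional to
$r^m\exp(-|r\bm\omega-\bm X\bm\theta|^2/2)$, and the prior on $\sigma^2$ is proportional
to $dr/r$. The resulting factor $r^{m-1}dr$ is the Jacobian of polar coordinates. The
other statements are immediate.
\end{proof}

Consider the $\sigma$-fields
\[
\cA=\sigma(\bm\tau,\bm y),\quad \cB=\sigma(\bm\theta,\bm y),\quad \cF=\sigma(\bm y),
\quad \cA^\circ=\sigma(\bm\tau,\bm\omega),\quad \cF^\circ=\sigma(\bm\omega).
\]
Write $E_\cD$ for conditional expectation given $\cD$. Write
$\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(P)$,
summed over coordinates in the case of vectors. By Lemma~\ref{lem:reference}, the
stationary lag-$k$ autocovariance of $f(\theta_j)$, averaged over $j$ and over the
response, equals
\begin{equation}\label{autocov}
\gamma_{\bm X}(k,f)=\frac1p\sum_{j=1}^p\Bigl\{
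\bigl\langle f(\theta_j),(E_\cB E_{\cA^\circ})^kf(\theta_j)\bigr\rangle
-\|E_{\cF^\circ}f(\theta_j)\|^2\Bigr\}.
\end{equation}
This quantity is nonnegative and nonincreasing in $k$, since $E_\cB E_{\cA^\circ}E_\cB$
is a positive contraction that fixes the $\cF^\circ$-measurable variables. For known
$\sigma$, the same formula holds with $\cA$ and $\cF$.

\section{Theoretical Properties}\label{sec:theory}

For distributions on $\reals$, let $d$ be the bounded Lipschitz distance. This is the
largest difference between their integrals of a $1$-Lipschitz function $f$ with
$|f|\le1$. Let $\Pi_j$ be the posterior distribution of $\beta_j/\sigma$. Let
$\Pi_{j,k}$ be the distribution of its $k$th iterate given $\bm Y$ and the initial
state, and let $\hat\Pi_{j,k}$ be the empirical distribution of its first $k$ iterates.

\begin{thm}\label{thm:main}
Let $\pi$ satisfy (C1) and (C2), and let $\epsilon>0$. There is an $N=N(\pi,\epsilon)$
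with the following property. For all $n$, $p$ and $\bm X$, if the response is drawn from
the model and the two-step sampler is stationary, then for all $k\ge N$,
\[
\frac1p\sum_{j=1}^pE\,d(\Pi_{j,k},\Pi_j)\le\epsilon
\qquad\text{and}\qquad
\frac1p\sum_{j=1}^pE\,d(\hat\Pi_{j,k},\Pi_j)\le\epsilon.
\]
This holds whether $\sigma$ is unknown or known. If $n^2\ge Np$, it also holds with
$\beta_j/\sigma_\star$ in place of $\beta_j/\sigma$.
\end{thm}

If the start is warm, in the sense that its density with respect to the posterior is at
most $w$, then the same bounds hold with $w\epsilon$ in place of $\epsilon$.

When $p$ is much larger than $n$, the data say little about most individual
coefficients, and an average over $j$ can overlook the directions that the data do
determine. The next result concerns those directions.

\begin{thm}\label{thm:fitted}
Let $\pi$ satisfy (C1), (C2) and $E\tau<\infty$, and let $\epsilon>0$. There is an
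$N=N(\pi,\epsilon)$ with the following property. For all $n$, $p$ and $\bm X$, if
$\sigma$ is known, the response is drawn from the model and the sampler is stationary,
then for all $k\ge N$,
\[
0\le E\tr\cov\bigl(\bm X\bm\beta^{(0)},\bm X\bm\beta^{(k)}\mid\bm Y\bigr)
\le\epsilon\,E\tr\var(\bm X\bm\beta\mid\bm Y).
\]
\end{thm}

\subsection{Degrees of freedom}

A \emph{shift model} consists of a probability space $(\Omega,\cC,P)$, a variable $b$
with density $\nu$, and a group of measurable maps $\Theta_x$, $x\in\reals$, such that
$b\circ\Theta_x=b+x$ and
\begin{equation}\label{shift}
E(g\circ\Theta_x)=E\{g\,\nu(b-x)/\nu(b)\}\qquad\text{for all $\cC$-measurable }g\ge0.
\end{equation}
No measurability in $x$ is required. A $\sigma$-field $\cH\subset\cC$ is
\emph{invariant} if $g\circ\Theta_x$ is $\cH$-measurable, up to null sets, whenever $g$
is.

The basic example comes from (\ref{reference}). Take $b=\theta_j$, let $\cC$ be
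generated by all the variables except $\tau_j$, and let $\Theta_x$ add $x$ to
$\theta_j$ while fixing $\bm\tau$, $\bm\xi$ and the other coefficients. Then $\Theta_x$
sends $\bm y$ to $\bm y+x\bm x_j$, so $\cF$ is invariant.

Neither $b$ nor its score need be integrable, so we truncate. Fix a smooth, compactly
supported $\chi:\reals\to[0,1]$ that equals one on $[-1,1]$. For $\delta>0$ put
\[
w_\delta(\tau)=\chi(\delta\log\tau)^2,\qquad z_\delta=E\,w_\delta(\tau),
\]
so that $z_\delta\to1$ as $\delta\to0$. Let $\nu^\delta$ be the normal scale mixture
with mixing density $w_\delta\pi/z_\delta$, and let $s_\delta=-(\log\nu^\delta)'$. Let
$P^\delta$ be the measure on $\cC$ with density $\nu^\delta(b)/\nu(b)$. Define
\begin{equation}\label{dfdelta}
\df_\delta(\cH)=E^\delta\{s_\delta(b)\,E^\delta(b\mid\cH)\}.
\end{equation}
Formally, this is the mean derivative of the Bayes estimate of $b$ with respect to $b$.

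We use three lemmas, whose proofs are in the Supplementary Material. Constants $C$ and
$c$ are positive, depend only on $\pi$, and may change from line to line.

\begin{lem}[Monotonicity]\label{lem:df}
The limit $\df(\cH)=\lim_{\delta\to0}\df_\delta(\cH)$ exists, uniformly over all shift
models and all invariant $\cH$, and $|\df(\cH)|\le C$. If $\cH\subset\cH'$ are both
invariant, then $\df(\cH)\le\df(\cH')$. If equality holds, then
$E_{\cH'}f(b)=E_\cH f(b)$ for every bounded Borel function $f$.
\end{lem}

Let $\df_j(\bm X)$ denote $\df(\cF)$ in the basic example.

\begin{lem}[Conservation]\label{lem:sum}
For every design,
\[
\sum_{j=1}^p\df_j(\bm X)+\|E_\cF\bm\xi\|^2=m,
\qquad\text{and}\qquad \var\{\log\ell(\bm y)\}\le m+Cp.
\]
\end{lem}

\begin{lem}[The residual scale]\label{lem:radius}
Let $m\ge2$. Let $(\bm\tau,\bm y)$ and $(\bm\tau',\bm y')$ be conditionally independent
copies given $\bm\omega$, and let $\Delta=\log(|\bm y|/|\bm y'|)$. Then
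$m\Delta/(m+p)^{1/2}$ is bounded in probability, uniformly over all designs. Let $W$ be
the density of the law of $\bm\tau'$ given $\bm y'$ with respect to the law of $\bm\tau$
given $\bm y$. Then $W(\bm\tau')$ is bounded in probability, uniformly over any family
of designs in which $p/m$ is bounded.
\end{lem}

\subsection{Slow variables}

Fix an arbitrary sequence of designs $\bm X_i$, of sizes $m_i\times p_i$. Add to the
$i$th reference model an independent uniform index $J\in\{1,\ldots,p_i\}$ and
independent uniform variables $U_1,\ldots,U_{p_i}$ on $(0,1)$. If $p_i\ge2$, also add an
index $K$ chosen uniformly among those different from $J$. Adjoin $J$ to each of the
five $\sigma$-fields of Section~\ref{sec:algorithm}, and adjoin the $U_j$ to $\cA$. The
only effect on our formulas is to average them over $j$. Put $b=\theta_J$, let
$\Theta_x$ add $x$ to $\theta_J$, and let $\cC$ be generated by everything except
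$(\tau_J,U_J)$.

We pass to a limit by the ultraproduct construction of \citet{loeb1975}; see also
\citet[Chapter~3]{albeverio1986}. Fix a nonprincipal ultrafilter, and write $\lim_i$ for
limits along it. The construction gives a complete probability space, on the
ultraproduct of the sample spaces, with the following properties.
\begin{itemize}
\item A tight sequence of random variables $g_i$ defines a finite random variable
$g=\lim_ig_i$.
\item A sequence of $\sigma$-fields $\cD_i$ defines a $\sigma$-field $\cD$ containing
the null sets. Up to null sets, the bounded $\cD$-measurable variables are exactly the
limits of uniformly bounded $\cD_i$-measurable variables.
\item If the $g_i$ are uniformly integrable, then $Eg=\lim_iEg_i$ and
$E_\cD g=\lim_iE_{\cD_i}g_i$.
\end{itemize}
Conditional expectation preserves uniform integrability of squares. Hence inner products
such as (\ref{autocov}) pass to the limit for each fixed $k$. We use a subscript $i$ for
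$\sigma$-fields of the $i$th model when they must be distinguished from their limits.

The law of $(b,\tau_J,U_J)$ does not depend on $i$. The change of measure under
$\Theta_x$ is a fixed function of $(b,\tau_J)$, and so is uniformly integrable. Thus
$\Theta_x$ acts on the limit space and preserves null sets, and (\ref{shift}) holds
there. The limiting $\sigma$-fields $\cA$, $\cB$ and $\cF$ are preserved by the shifts,
as they are in each model. It follows that
\[
\cG=\cA\cap\cB
\]
is an invariant $\sigma$-field containing $\cF$. The intersection is taken after the
limit. It therefore includes variables that the known-variance chains conserve only
approximately, for a number of iterations that diverges with $i$.

If $\cH$ is the limit of invariant $\sigma$-fields $\cH_i$, then (\ref{dfdelta}) passes
to the limit. Since the convergence in Lemma~\ref{lem:df} is uniform,
\begin{equation}\label{dflimit}
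\df(\cH)=\lim_i\df(\cH_i).
\end{equation}
In particular, $\df(\cF)=\lim_ip_i^{-1}\sum_j\df_j(\bm X_i)$.

We also need an operator inequality. If $0\le T\le T'\le I$ are self-adjoint, then for
integers $k,l\ge1$,
\begin{equation}\label{compare}
T^k\le\{I+k(I-T)\}^{-1}\le\{I+k(I-T')\}^{-1}\le(T')^l+(l/k)I.
\end{equation}
The middle inequality holds because inversion reverses order. The others are scalar
inequalities on $[0,1]$. For the last, $1/(1+kz)\le l/k$ when $z\ge1/l$. When
$z\le1/l$, use $(1-z)^l\ge1-lz$ and note that the convex function $1/(1+kz)-1+lz$ is at
most $l/k$ at both endpoints.

For a single design, put $T=E_\cA E_\cB E_\cA$ and
$c_{\bm X}(k)=\langle\bm\xi,T^k\bm\xi\rangle-\|E_\cF\bm\xi\|^2$.

\begin{prop}\label{prop:core}
(a) For every sequence of designs and every bounded Borel $f$, we have
$E_\cG f(b)=E_\cF f(b)$ in the limit space.
(b) As $k\to\infty$, $c_{\bm X}(k)/p\to0$ uniformly over all designs.
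\end{prop}

\begin{proof}
\emph{Step 1: conservation along the chain.} Fix $\delta$ and a design. Put $S_j=0$ if
$U_j\le w_\delta(\tau_j)$, and $S_j=\tau_j$ otherwise. Thus $\bm S$ reveals the extreme
local variances. Let
\[
\cB^\delta=\cB\vee\sigma(\bm S),\qquad T_\delta=E_\cA E_{\cB^\delta}E_\cA,\qquad
c^\delta_{\bm X}(k)=\langle\bm\xi,T_\delta^k\bm\xi\rangle-\|E_\cF\bm\xi\|^2.
\]
The operator $T_\delta$ is positive, fixes functions of $(\bm y,\bm S)$, and commutes
with multiplication by them. In particular $c^\delta_{\bm X}(k)\ge0$.

Condition on $\bm S$, which makes every $\theta_j$ and $\theta_j/\tau_j$ square
integrable. Applying $T_\delta^k$ to $\bm y=\bm X\bm\theta+\bm\xi$ gives
$\bm y=\bm XT_\delta^k\bm\theta+T_\delta^k\bm\xi$. Take the inner product with
$\bm\Sigma_{\bm\tau}^{-1}\bm y$, and use the Gaussian identities
\[
E(\bm y^\T\bm\Sigma_{\bm\tau}^{-1}\bm y\mid\bm\tau)=m,\qquad
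E_\cA\bm\xi=\bm\Sigma_{\bm\tau}^{-1}\bm y,\qquad
E_\cA(\theta_j/\tau_j)=\bm x_j^\T\bm\Sigma_{\bm\tau}^{-1}\bm y.
\]
The result is
\[
m=E(\bm\xi^\T T_\delta^k\bm\xi\mid\bm S)
+\sum_{j=1}^pE\{(\theta_j/\tau_j)\,T_\delta^k\theta_j\mid\bm S\}.
\]
If $S_j\ne0$, then $\tau_j$ is constant given $\bm S$, so the $j$th term is nonnegative.
Discard these terms, take expectations, and subtract the identity of
Lemma~\ref{lem:sum}. With $R$ denoting the event $\{S_J=0\}$, we obtain
\begin{equation}\label{finite}
\frac{c^\delta_{\bm X}(k)}p+\bigl\langle1_Rb/\tau_J,\;T_\delta^k(1_Rb)\bigr\rangle
\le\frac1p\sum_{j=1}^p\df_j(\bm X).
\end{equation}

\emph{Step 2: the limit.} The variables $1_Rb$ and $1_Rb/\tau_J$ are square integrable,
with laws that do not depend on $i$. The inner product in (\ref{finite}) therefore
passes to the limit space. There, von Neumann's theorem on alternating projections shows
that $T_\delta^k$ converges strongly to conditional expectation given
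$\cG^\delta=\cA\cap\cB^\delta$.

Let $\cB^-\subset\cC$ be the limit of $\cB_i\vee\sigma(S_j:j\ne J)$, and define
\[
\cH_\delta=\{B\in\cB^-:B\cap R\in\cA\}.
\]
Since $R\in\cA$, this is a $\sigma$-field that contains $\cG$. It is invariant because
the shifts preserve $\cB^-$, $\cA$ and $R$. The $\sigma$-fields $\cB^-$ and $\cB^\delta$
have the same trace on $R$, and hence so do $\cH_\delta$ and $\cG^\delta$. Finally,
$P(R)=z_\delta$, the restriction of $P(\cdot\mid R)$ to $\cC$ is $P^\delta$, and
$E(b/\tau_J\mid\cC,R)=s_\delta(b)$. Consequently
\[
\bigl\langle1_Rb/\tau_J,\;E_{\cG^\delta}(1_Rb)\bigr\rangle
=z_\delta\df_\delta(\cH_\delta).
\]

\emph{Step 3: monotonicity.} By Lemma~\ref{lem:df}, as $\delta\to0$,
\[
z_\delta\df_\delta(\cH_\delta)=\df(\cH_\delta)+o(1)\ge\df(\cG)+o(1).
\]
Thus (\ref{finite}) and (\ref{dflimit}) give
\begin{equation}\label{squeeze}
\lim_{k\to\infty}\lim_i\frac{c^\delta_{\bm X_i}(k)}{p_i}
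+\{\df(\cG)-\df(\cF)\}\le o(1).
\end{equation}
Both terms on the left are nonnegative, and the second does not depend on $\delta$.
Hence $\df(\cG)=\df(\cF)$, and (a) follows from the equality case of
Lemma~\ref{lem:df}.

For (b), note that $T\le T_\delta$. Also $\|\bm\xi-E_\cF\bm\xi\|^2\le p$, because
$\bm y$ determines the component of $\bm\xi$ orthogonal to the columns of $\bm X$.
Applying (\ref{compare}) to $\bm\xi-E_\cF\bm\xi$ gives
$c_{\bm X}(k)\le c^\delta_{\bm X}(l)+lp/k$. By (\ref{squeeze}),
$\lim_k\lim_ic_{\bm X_i}(k)/p_i=0$ for every sequence of designs. If (b) failed, we
could choose $\bm X_i$ with $c_{\bm X_i}(i)/p_i$ bounded away from zero. Since
$c_{\bm X}(k)$ is nonincreasing in $k$, this is a contradiction.
\end{proof}

\subsection{Unknown residual variance}

It remains to pass from conditioning on $\bm y$ to conditioning on its direction.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
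Fix a $1$-Lipschitz $f$ with $|f|\le1$. We first prove that
\begin{equation}\label{goal}
\lim_{k\to\infty}\sup_{n,p,\bm X}\gamma_{\bm X}(k,f)=0.
\end{equation}
As in the last proof, it is enough to show that $\lim_k\lim_i\gamma_{\bm X_i}(k,f)=0$
for every sequence of designs. By alternating projections, this double limit is
\begin{equation}\label{defect}
\|E_{\cG^\circ}f(b)\|^2-\|E_{\cF^\circ}f(b)\|^2,
\qquad\text{where }\cG^\circ=\cA^\circ\cap\cB\subset\cG.
\end{equation}
For known $\sigma$ the circles are absent, and Proposition~\ref{prop:core}(a) shows that
(\ref{defect}) vanishes. For unknown $\sigma$, the same proposition shows that
(\ref{defect}) vanishes if $E_\cF f(b)$ is $\cF^\circ$-measurable. Along the
ultrafilter, one of three cases occurs.

\emph{Case 1: $m_i/p_i\to0$.} Lemma~\ref{lem:sum} and (\ref{dflimit}) give
$\df(\cF)\le0$. The trivial $\sigma$-field is invariant and has $\df=0$. By
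Lemma~\ref{lem:df}, $E_\cF f(b)$ is constant.

\emph{Case 2: $p_i\to\infty$ and $p_i/m_i$ is bounded.} Let
$g_j(\bm y)=E\{f(\theta_j)\mid\bm y\}$, and let $\bm V(\bm y)$ be the conditional
covariance matrix of $f(\theta_1),\ldots,f(\theta_p)$ given $\bm y$. We first show that
this matrix is small. The $\sigma$-field $\cF^+_i=\cF_i\vee\sigma(K,\theta_K)$ is
invariant. Revealing $\theta_K$ amounts to deleting column $K$, and it can only increase
the norm of the conditional mean of $\bm\xi$. Applying Lemma~\ref{lem:sum} with and
without that column gives
\[
(p_i-1)\df(\cF_i^+)\le p_i\df(\cF_i).
\]
In the limit $\df(\cF^+)\le\df(\cF)$, so $E_{\cF^+}f(b)=E_\cF f(b)$ by
Lemma~\ref{lem:df}. Therefore
\[
E\,V_{JK}(\bm y)^2=E\bigl[\{f(\theta_J)-g_J(\bm y)\}f(\theta_K)V_{JK}(\bm y)\bigr]\to0.
\]
The diagonal entries are at most one, so $\|\bm V(\bm y)\|_{\mathrm{op}}/p_i\to0$ in
$L^2$.

Now take the two copies in Lemma~\ref{lem:radius}, for which $\Delta\to0$ in
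probability. Put $F_j(\bm\tau,\bm y)=E\{f(\theta_j)\mid\bm\tau,\bm y\}$. Given
$(\bm\tau,\bm y)$, the variable $\theta_j$ is normal, with a mean that is linear in
$\bm y$ and a variance that does not depend on $\bm y$. Hence
\[
|F_j(\bm\tau',\bm y)-F_j(\bm\tau',\bm y')|
\le\min\bigl\{2,\;|e^\Delta-1|\,
|\tau'_j\bm x_j^\T\bm\Sigma_{\bm\tau'}^{-1}\bm y'|\bigr\}.
\]
Given $\bm\tau'$, the variable $\tau'_j\bm x_j^\T\bm\Sigma_{\bm\tau'}^{-1}\bm y'$ is
centered normal with variance at most $\tau'_j$. The bound thus tends to zero in mean,
uniformly in $j$. Up to an error of this size, $g_j(\bm y')-g_j(\bm y)$ equals
\[
E\bigl[\{F_j(\bm\tau,\bm y)-g_j(\bm y)\}W(\bm\tau)\mid\bm y,\bm y'\bigr].
\]
Split this expectation according to whether $W\le M$. The squares of the parts with
$W\le M$ have sum at most $M^2\|\bm V(\bm y)\|_{\mathrm{op}}$. Each part with $W>M$ has
mean absolute value at most $2P\{W(\bm\tau')>M\}$. Let $i\to\infty$ and then
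$M\to\infty$. Lemma~\ref{lem:radius} gives $E|g_J(\bm y')-g_J(\bm y)|\to0$, so
$E_\cF f(b)$ is $\cF^\circ$-measurable.

\emph{Case 3: $p_i=p$ is constant.} We show directly that $\cG^\circ=\cF^\circ$. A
bounded $\cG^\circ$-measurable variable is the limit of two uniformly bounded sequences,
$G_i(J,\bm\tau,\bm\omega)$ and $g_i(J,\bm\theta,\bm y)$, with $E|G_i-g_i|\to0$. Let
$(\bm\theta',\bm y')$ be a conditionally independent copy of $(\bm\theta,\bm y)$ given
$\bm\omega$. The conditional density of $\bm\tau$ given $\cB_i$ depends only on
$\bm\theta$, and is the same for every design. Write
\[
\alpha(\bm\theta,\bm\theta')
=\int\min\{\pi(\bm\tau\mid\bm\theta),\pi(\bm\tau\mid\bm\theta')\}\,d\bm\tau.
\]
The triangle inequality under this integral gives
\[
E\bigl\{\alpha(\bm\theta,\bm\theta')\,
|g_i(J,\bm\theta,\bm y)-g_i(J,\bm\theta',\bm y')|\bigr\}\le2E|G_i-g_i|\to0.
\]
The function $\alpha$ is positive and continuous where all coordinates are nonzero. Both
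of its arguments have the fixed law $\nu^{\otimes p}$, so $1/\alpha$ is bounded in
probability. Thus the difference of the two values of $g_i$ tends to zero in
probability, and the limit is $\cF^\circ$-measurable.

This proves (\ref{goal}). By reversibility and stationarity,
\[
\frac1p\sum_jE(\Pi_{j,k}f-\Pi_jf)^2=\gamma_{\bm X}(2k,f),\qquad
\frac1p\sum_jE(\hat\Pi_{j,k}f-\Pi_jf)^2\le\frac2k\sum_{l=0}^{k-1}\gamma_{\bm X}(l,f).
\]
Both sides tend to zero uniformly over designs. Each of the random measures $\Pi_j$,
$\Pi_{j,k}$ and $\hat\Pi_{j,k}$ has mean $\nu$, so their expected masses outside a large
fixed interval are small. On that interval the test functions that define $d$ have
finite nets in the uniform norm. This proves the two inequalities of the theorem.

Finally, for every iterate, $\log(\sigma^{(k)}/\sigma_\star)$ has the law of $\Delta$ in
Lemma~\ref{lem:radius}. It tends to zero in probability as $n^2/p\to\infty$. The last
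assertion follows after increasing $N$.
\end{proof}

\begin{rem}
Self-decomposability enters this proof only through the monotonicity statement in
Lemma~\ref{lem:df} and its equality case. The conservation law needs only (C2). This is
why a single argument covers all of the priors in Section~\ref{sec:priors}.
\end{rem}

Theorem~\ref{thm:fitted} is deduced from Proposition~\ref{prop:core}(b) in the
Supplementary Material. The additional idea is that, under a prior with finite variance,
the columns of low leverage act together like Gaussian noise.

\newpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section*{Supplementary Material}

We prove Lemmas~\ref{lem:df}, \ref{lem:sum} and~\ref{lem:radius}, followed by
Theorem~\ref{thm:fitted}.

\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{lem:df}]
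\emph{Step 1: the likelihood centered at $b$.} Let $Q$ be the conditional law of $b$
given $\cH$, and put $r(x)=E_\cH\{\nu(b+x)/\nu(b)\}$. For Borel $f\ge0$ and
$\cH$-measurable $g\ge0$, invariance and (\ref{shift}) give
\[
E\{g\,r(x)\,(Qf)\circ\Theta_x\}=E\{(g\circ\Theta_{-x})\,Qf\}
=E\{(g\circ\Theta_{-x})f(b)\}=E\Bigl\{g\,f(b+x)\frac{\nu(b+x)}{\nu(b)}\Bigr\}.
\]
Apply this to a countable determining class of functions $f$. For each $x$, almost
surely, composing the measure $Q(dv)/\nu(v)$ with $\Theta_x$ translates it by $x$ and
divides it by $r(x)$. Define the random measure
\[
L(dz)\propto Q(b+dz)/\nu(b+z),\qquad\text{normalized by}\quad\int e^{-z^4}L(dz)=1.
\]
The normalization is possible because $\nu(v)\ge ce^{-v^2}$, $\nu$ is finite away from
zero, and $Q(\{0\})=0$ almost surely. Then $L\circ\Theta_x=L$ almost surely for each
$x$. By (\ref{shift}), the conditional mean given $b=v$ of a bounded function of $L$ is
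invariant under every translation of $v$, and so is constant. Thus \emph{$L$ is
independent of $b$}.

Put $\nu^0=\nu$ and $P^0=P$, and take $\delta\in[0,1]$ small enough that
$\nu^\delta\le2\nu$. Define
\[
H_\delta(v)=\log\int\nu^\delta(v+z)\,L(dz).
\]
Under $P^\delta$, the measure $L$ has the same law and is still independent of $b$.
Bayes' formula reads
\begin{equation}\label{bayes}
E^\delta\{f(b)\mid\cH\}=e^{-H_\delta(b)}\int f(b+z)\nu^\delta(b+z)\,L(dz).
\end{equation}
In particular, almost surely $H_\delta$ is finite almost everywhere.

\emph{Step 2: a uniform variance bound.} We claim that
\begin{equation}\label{varH}
E\var_{\nu^\delta}(H_\delta)\le C,
\end{equation}
where the variance is over the argument of $H_\delta$ and the expectation is over $L$.
Let $b$ and $b'$ be independent with density $\nu^\delta$, independent of $L$, and put
$A=H_\delta(b')-H_\delta(b)$. Taking $f(v)=\nu^\delta(v+x)/\nu^\delta(v)$ in
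(\ref{bayes}) gives $E^\delta\exp\{H_\delta(b+x)-H_\delta(b)\}=1$ for every $x$.
Therefore the variable
\[
Z=\frac{e^A}{\{1+(b'-b)^2\}\,\nu^\delta(b')}
\]
has mean $\int(1+x^2)^{-1}dx<4$. Since $\nu^\delta$ is symmetric and unimodal,
$\nu^\delta(v)\le1/|v|$. Hence
\[
A_+\le\log_+Z+\log\{1+(b'-b)^2\}+\log_+(1/|b'|).
\]
By (C2), the right side has second moment at most $C$. The law of $A$ is symmetric, so
(\ref{varH}) follows.

\emph{Step 3: uniform convergence.} Let $\dot\nu^\delta$ be the derivative at $s=0$ of
$e^{-s}\nu^\delta(e^{-s}v)$. By (C2), this derivative exists in $L^2(\nu)$ after
division by $\nu$, and
\[
\frac{\dot\nu^\delta(v)}{\nu(v)}
=\frac{E(\psi w_\delta+\dot w_\delta\mid\theta_1=v)}{z_\delta},
\qquad \dot w_\delta(\tau)=-2\tau w_\delta'(\tau).
\]
Here the expectation is over $\tau_1$ in the prior, and $w_0=1$. For $\delta>0$ we also
have $\dot\nu^\delta=-(v\nu^\delta)'$.

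For $\delta>0$ the mixing distribution of $\nu^\delta$ has compact support in
$(0,\infty)$, while $\pi$ has unbounded support. Consequently, for $v$ in a compact set,
$\nu^\delta(v+z)$ and its derivative are bounded by a multiple of $\nu(b+z)$, which is
$L$-integrable. Thus $H_\delta$ is continuously differentiable, and (\ref{bayes}) gives
$H_\delta'(b)=-E^\delta\{s_\delta(b)\mid\cH\}$. Since conditional expectation is
self-adjoint,
\begin{equation}\label{dfH}
\df_\delta(\cH)=-E\int v\,\nu^\delta(v)H_\delta'(v)\,dv
=-E\int\dot\nu^\delta(v)H_\delta(v)\,dv.
\end{equation}
There are no boundary terms, because $v\nu^\delta H_\delta$ and its derivative are
almost surely integrable by (\ref{varH}) and the Cauchy--Schwarz inequality.

Define $\df(\cH)$ by the last expression in (\ref{dfH}) with $\delta=0$. Since
$\int\dot\nu^0=0$, (\ref{varH}) gives $|\df(\cH)|\le C$. To prove convergence, now let
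$b$ and $b'$ be independent with density $\nu$, independent of $L$. Put
\[
\rho_\delta=\frac{\nu^\delta}\nu,\qquad
\phi_\delta=\frac{\dot\nu^\delta}{(\nu^\delta\nu)^{1/2}},\qquad
B_\delta=\{\rho_\delta(b)\rho_\delta(b')\}^{1/2}\{H_\delta(b')-H_\delta(b)\}.
\]
The last expression in (\ref{dfH}) equals
$-E\{\rho_\delta(b)^{1/2}\phi_\delta(b')B_\delta\}$, and $\|B_\delta\|\le C$ by
(\ref{varH}). Because $|\dot w_\delta|\le C\delta w_\delta^{1/2}$, the conditional
Cauchy--Schwarz inequality gives
$\phi_\delta(v)^2\le CE(1+\psi^2\mid\theta_1=v)$. By dominated convergence,
$\rho_\delta(b)^{1/2}\phi_\delta(b')\to\phi_0(b')$ in $L^2$.

Next, $H_\delta(b)-H_0(b)=\log E_\cH\rho_\delta(b)$, and
$E|E_\cH\rho_\delta(b)-1|\le\int|\nu^\delta-\nu|\to0$. The pairs $(L,b)$ and $(L,b')$
have the same law. Hence $B_\delta-B_0\to0$ in probability, uniformly over all models
and all $\cH$. This difference is bounded in $L^2$, and $\phi_0(b')$ has a fixed square
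integrable law. It follows that $E|\phi_0(b')(B_\delta-B_0)|\to0$ uniformly. This proves
that $\df_\delta(\cH)\to\df(\cH)$ uniformly.

\emph{Step 4: degrees of freedom as relative entropy.} Put
\[
\kappa_\cH(x)=-E\log r(x)=E\{H_0(b)-H_0(b+x)\}\in[0,\infty].
\]
Let $\zeta_t$ be $\normal(0,\eta_t)$ given $\eta_t$, and independent of $(L,b)$. By
(C1), $b+\zeta_t$ has the density $\nu_t(v)=e^{-t}\nu(e^{-t}v)$ of $e^tb$. Thus
(\ref{varH}) and (C2) yield
\begin{equation}\label{KL}
\frac{E\kappa_\cH(\zeta_t)}t=E\int\frac{\nu(v)-\nu_t(v)}t\,H_0(v)\,dv
\longrightarrow\df(\cH)\qquad(t\downarrow0).
\end{equation}
If $\cH\subset\cH'$, then $\kappa_\cH\le\kappa_{\cH'}$ by Jensen's inequality. This
proves monotonicity.

\emph{Step 5: equality.} A nondegenerate self-decomposable law on $[0,\infty)$ is
infinitely divisible, with L\'evy density $\lambda(u)/u$, where $\lambda$ is
nonincreasing, is not identically zero, and tends to zero at infinity
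\citep[Corollary~15.11]{sato1999}. The L\'evy density of $\eta_t$ is then
$\{\lambda(e^{-2t}u)-\lambda(u)\}/u$. Choose $0<a<a'$ with $\lambda(a'/2)<\lambda(a)$.
For small $t$, the mass of this L\'evy measure on $[a,a']$ lies between
$2t\{\lambda(a)-\lambda(a'/2)\}$ and $2t\lambda(a)$. Also $\eta_t\to0$ in probability.
With probability at least $ct$, therefore, $\eta_t$ has exactly one jump in $[a,a']$ and
its independent remainder is at most one. It follows that the law of $\zeta_t$ dominates
$ct\,e^{-x^2/(2a)}dx$.

By (\ref{KL}), $\kappa_\cH$ and $\kappa_{\cH'}$ are finite almost everywhere, and
\[
\df(\cH')-\df(\cH)\ge c\int\{\kappa_{\cH'}(x)-\kappa_\cH(x)\}\,e^{-x^2/(2a)}\,dx.
\]
Suppose that the left side is zero. By strict concavity of the logarithm,
$\nu(b+x)/\nu(b)$ has the same conditional mean given $\cH'$ as given $\cH$, for almost
every $x$. Let $g=E_{\cH'}f(b)-E_\cH f(b)$ and $\bar g(v)=E(g\mid b=v)$. Then
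$\int\bar g(v)\nu(v+x)\,dv=0$ for almost every $x$, and by continuity for all $x$. The
Fourier transform of a normal scale mixture is strictly positive. By Wiener's theorem
the translates of $\nu$ span a dense subspace of $L^1(\reals)$, so $\bar g=0$. Finally,
$Eg^2=E\{gf(b)\}=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sum}]
In the basic example, $H_0(v)$ equals $\log\ell\{\bm y+(v-\theta_j)\bm x_j\}$ up to a
term that does not depend on $v$. By (\ref{varH}), the expected variance of
$\log\ell(\bm y)$ in any one coordinate $\theta_j$ is at most $C$. Since
$\nabla\log\ell(\bm y)=-E_\cF\bm\xi$, the Gaussian Poincar\'e inequality bounds its
expected variance in $\bm\xi$ by $m$. The Efron--Stein inequality, applied first to
bounded truncations, gives $\var\{\log\ell(\bm y)\}\le m+Cp$. In particular
$\log\ell(\bm y)$ is square integrable, and (\ref{dfH}) with $\delta=0$ becomes
\[
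\df_j(\bm X)=-E\{\psi(\tau_j)\log\ell(\bm y)\}.
\]

Let $Z_s$ be the likelihood ratio of $(e^{2s}\bm\tau,e^s\bm\xi)$ with respect to
$(\bm\tau,\bm\xi)$. By (C2) and independence, it is differentiable in $L^2(P)$ at $s=0$,
with derivative $\sum_j\psi(\tau_j)+|\bm\xi|^2-m$. Under the measure $Z_sP$, the vector
$\bm y$ has the density $\ell_s$ of $e^s\bm y$. Scaling increases differential entropy
by $ms$, so
\[
-E\{Z_s\log\ell(\bm y)\}=-E\log\ell(\bm y)+ms+\int\ell_s\log(\ell_s/\ell).
\]
The last term lies between $0$ and $E(Z_s-1)^2=O(s^2)$. Differentiating at zero gives
\[
m=\sum_j\df_j(\bm X)-E\{(|\bm\xi|^2-m)\log\ell(\bm y)\}.
\]
By Gaussian integration by parts, the last expectation is
$E\{\bm\xi^\T\nabla\log\ell(\bm y)\}=-\|E_\cF\bm\xi\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:radius}]
Let $t=\log|\bm y|$ and $t'=\log|\bm y'|$. Given $\bm\omega$, they are independent with
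density $q(t)\propto e^{mt}\ell(e^t\bm\omega)$. Given $(\bm\tau,\bm\omega)$, the
variable $e^{2t}\bm\omega^\T\bm\Sigma_{\bm\tau}^{-1}\bm\omega$ is $\chi^2_m$. By
Stirling's formula, the corresponding conditional density $q(t\mid\bm\tau)$ is at most
$m^{1/2}$. The same bound holds for its mixture $q$. Hence
\[
E\left[\frac{q(t')}{q(t)\,(1+\Delta^2)}\right]\le4m^{1/2},
\]
and the same is true with $t$ and $t'$ exchanged. Since $\log(1+\Delta^2)\le|\Delta|$,
we obtain $|\log\{q(t)/q(t')\}|\le|\Delta|+\log m+O_P(1)$. Now
\[
m\Delta=\log\{q(t)/q(t')\}-\log\ell(\bm y)+\log\ell(\bm y').
\]
The variance bound in Lemma~\ref{lem:sum} gives $(m-1)|\Delta|=O_P\{(m+p)^{1/2}\}$,
uniformly over designs.

If $p/m$ is bounded, then $\Delta=O_P(m^{-1/2})$. By Bayes' formula,
\[
W(\bm\tau')=\frac{q(t'\mid\bm\tau')}{q(t\mid\bm\tau')}\cdot\frac{q(t)}{q(t')}.
\]
The logarithm of the first factor is $-m\Delta+G(e^{2\Delta}-1)/2$, where
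$G=\bm y'^\T\bm\Sigma_{\bm\tau'}^{-1}\bm y'$ is $\chi^2_m$. It is therefore $O_P(1)$.
On the event $|\Delta|\le Mm^{-1/2}$, the second factor has expectation at most
$2Mm^{-1/2}\sup q\le2M$. It too is $O_P(1)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fitted}]
Put $V=\|\bm\xi-E_\cF\bm\xi\|^2$. Since $\bm X\bm\theta=\bm y-\bm\xi$, the expected
posterior variance in the theorem is $\sigma^2V$. The expected autocovariance at lag
$k+1$ is $\sigma^2c_{\bm X}(k)\ge0$. We must show that $c_{\bm X}(k)\le\epsilon V$ for
all large $k$, uniformly over designs.

\emph{Step 1: leverages.} Let $\bm X_{-j}$ omit column $j$, and define
\[
G_j=\bm x_j^\T(\bm\Sigma_{\bm\tau}-\tau_j\bm x_j\bm x_j^\T)^{-1}\bm x_j,\qquad
h_j=\bm x_j^\T(\bm I_m+\bm X_{-j}\bm X_{-j}^\T)^{-1}\bm x_j.
\]
Further conditioning reduces expected variance, and $G_j$ is independent of $\tau_j$.
Therefore
\[
V\ge E\tr(\bm I_m-\bm\Sigma_{\bm\tau}^{-1})
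=\sum_jE\frac{\tau_jG_j}{1+\tau_jG_j}\ge c\sum_jE\min(1,G_j).
\]
For $\bm x_j\ne\bm0$, put $\bm u=(\bm I_m+\bm X_{-j}\bm X_{-j}^\T)^{-1}\bm x_j$. By the
Cauchy--Schwarz inequality,
$G_j\ge h_j^2/\{\bm u^\T(\bm\Sigma_{\bm\tau}-\tau_j\bm x_j\bm x_j^\T)\bm u\}$. The
denominator has mean at most $(1+E\tau)h_j$. Thus $G_j\ge ch_j$ with probability at
least $1/2$, and
\begin{equation}\label{lev}
\sum_j\min(1,h_j)\le C\sum_jE\min(1,G_j)\le C'V.
\end{equation}
For $h\in(0,1)$, let $\Lambda=\{j:h_j\le h\}$. Then $|\Lambda^c|\le CV/h$.

\emph{Step 2: the data say little about $\bm\tau_\Lambda$.} We claim that for every
$\eta>0$ there is an $h$, depending only on $\pi$ and $\eta$, for which the mutual
information satisfies
\begin{equation}\label{info}
I(\bm\tau_\Lambda;\bm y)\le\eta V.
\end{equation}
Let $\Phi(\bm\tau)=\log\det\bm\Sigma_{\bm\tau}$. For $a\in(0,1)$ put
$\tilde\tau_j=\tau_j+a$. Let $\bar{\bm\tau}$ be obtained from $\tilde{\bm\tau}$ by
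replacing the coordinates in $\Lambda$ by their means. By independence, and because the
normal distribution maximizes entropy for a given covariance,
\[
2I(\bm\tau_\Lambda;\bm y)\le2I(\bm\tau_\Lambda;\bm y\mid\bm\tau_{\Lambda^c})
\le E\Phi(\bar{\bm\tau})-E\Phi(\bm\tau).
\]
Pass from $\bm\tau$ to $\tilde{\bm\tau}$ one coordinate at a time. The $j$th step
increases $\Phi$ by at most $\log\{1+aG_j/(1+\tau_jG_j)\}$. Separating the cases
$G_j\le1$ and $G_j>1$ and using (\ref{lev}), we find
\[
E\Phi(\tilde{\bm\tau})-E\Phi(\bm\tau)\le C\{a+E\log(1+a/\tau)\}V.
\]
Next pass from $\tilde{\bm\tau}$ to $\bar{\bm\tau}$ one coordinate at a time. The step
at $j\in\Lambda$ changes $\Phi$ by $\log(1+GE\tilde\tau_j)-\log(1+G\tilde\tau_j)$, where
$G\le h_j/a$ is independent of $\tilde\tau_j$. Since $0\le x-\log(1+x)\le x\min(1,x)$,
\[
E\Phi(\bar{\bm\tau})-E\Phi(\tilde{\bm\tau})
\le Ca^{-1}E\{\tilde\tau_1\min(1,h\tilde\tau_1/a)\}\,V.
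\]
Choose $a$ small and then $h$ small. Dominated convergence, with $E|\log\tau|<\infty$
and $E\tau<\infty$, gives (\ref{info}).

\emph{Step 3: revealing $\bm\tau_\Lambda$ barely changes the fit.} Let
$\bm y_s=\bm y+s^{1/2}\bm\xi'$, where $\bm\xi'$ is an independent standard normal
vector. Let $M(s)$ be the minimum mean squared error for estimating $\bm X\bm\theta$
from $\bm y_s$. Let $\cI(s)$ be the trace of the Fisher information of $\bm y_s$ for
location. Write $M_\Lambda$ and $\cI_\Lambda$ for the expected values of these
quantities given $\bm\tau_\Lambda$. The standard Gaussian channel identities
\citep{guo2005} give
\[
\cI(s)=\frac m{1+s}-\frac{M(s)}{(1+s)^2},\qquad
2I(\bm\tau_\Lambda;\bm y)\ge\int_0^{s_0}\frac{M(s)-M_\Lambda(s)}{(1+s)^2}\,ds,
\]
and the first identity also holds with subscripts $\Lambda$.

By (C1), given $\bm\tau_\Lambda$, the vector $(1+s)^{1/2}\bm y$ has the law of $\bm y_s$
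plus an independent vector. Convolution decreases Fisher information, so
$\cI_\Lambda(s)\ge\cI_\Lambda(0)/(1+s)$. Equivalently,
$M_\Lambda(s)\le(1+s)M_\Lambda(0)$. Also $M(s)\ge M(0)=V\ge M_\Lambda(0)$. For
$s\le s_0$, the numerator of the integrand is thus at least $V-M_\Lambda(0)-s_0V$.
Taking $s_0=\eta^{1/2}\le1$ and using (\ref{info}), we obtain
\begin{equation}\label{stable}
\|E(\bm\xi\mid\bm y,\bm\tau_\Lambda)\|^2-\|E_\cF\bm\xi\|^2
=V-M_\Lambda(0)\le9\eta^{1/2}V.
\end{equation}

\emph{Step 4: the remaining columns.} Let
$T_\Lambda=E_\cA E_{\cB\vee\sigma(\bm\tau_\Lambda)}E_\cA$, so that $T\le T_\Lambda$.
Condition on $\bm\tau_\Lambda$, and put
$\bm\Sigma_\Lambda=\bm I_m+\sum_{j\in\Lambda}\tau_j\bm x_j\bm x_j^\T$. Then
$\bm\Sigma_\Lambda^{-1/2}\bm y$ follows a model of the form (\ref{reference}) with
$|\Lambda^c|$ columns and a standard normal noise vector $\bm\xi^*$. On $\cA$-measurable
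variables, the operator $T$ of this smaller model is $T_\Lambda$. Moreover
$E_\cA\bm\xi=\bm\Sigma_\Lambda^{-1/2}E_\cA\bm\xi^*$.

The operator $T_\Lambda^l-E(\cdot\mid\bm y,\bm\tau_\Lambda)$ is positive and acts on
vectors coordinate by coordinate, and $\bm\Sigma_\Lambda^{-1}\le\bm I_m$. By
Proposition~\ref{prop:core}(b), there are therefore numbers $r_l\to0$, depending only on
$\pi$, such that
\[
\langle\bm\xi,T_\Lambda^l\bm\xi\rangle-\|E(\bm\xi\mid\bm y,\bm\tau_\Lambda)\|^2
\le r_l|\Lambda^c|\le Cr_lV/h.
\]
(If $\Lambda^c$ is empty, the left side is zero.) Apply (\ref{compare}) to
$\bm\xi-E_\cF\bm\xi$, and use (\ref{stable}). This gives
\[
c_{\bm X}(k)\le\bigl(9\eta^{1/2}+Cr_l/h+l/k\bigr)V.
\]
Choose $\eta$ small, which fixes $h$. Then choose $l$ large, and finally $k$ large. None
of these choices depends on the design.
\end{proof}

\end{document}
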